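# Uniform superlinear convergence of a Newton-like method under the Kantorovich condition, and a characterization of superreflexivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under the Kantorovich condition $h\le 1/2$, the derivative is invertible at the initial point but may be singular at the solution. The best error bound for Newton's method that covers all such equations is only linear. We give a parameter-free Newton-like method whose error decays doubly exponentially, uniformly over all these equations, whenever the space is superreflexive. The given norm need not be strictly convex or smooth. Conversely, every non-superreflexive Banach space has a closed subspace with an equivalent norm in which no deterministic method using values of the operator and its derivative is uniformly faster than linear.

*Mathematics Subject Classification.* 65J15, 65Y20, 46B07, 46B03.

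*Key words and phrases.* Newton-like method, semi-local convergence, singular derivative, Kantorovich condition, superreflexive space.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, and let $U(x,r)$ and $\bar U(x,r)$ denote open and closed balls. We consider the equation
$$F(x)=0 \tag{1.1}$$
for a continuously Fréchet-differentiable operator $F$ from a subset of $X$ into $Y$. The semi-local theory of Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$
rests on the *Kantorovich hypotheses* [13], which we take in the following form. The operator $F'(x_0)$ is invertible, $\eta=\|F'(x_0)^{-1}F(x_0)\|>0$, $F$ is defined on $\bar U(x_0,2\eta)$, and on this ball
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad h:=L\eta\le\tfrac12 . \tag{1.3}$$
The ball then contains exactly one solution $x^*$.

When $h=1/2$, the derivative $F'(x^*)$ may be singular. Accordingly, the best bound for (1.2) that holds under (1.3) alone is $\|x_n-x^*\|\le 2^{1-n}\eta$ (see [10]). To deal with singular derivatives, Wang and Wu [20] and Argyros and George [2] add to the derivative a term proportional to the residual. Their scalar estimates contain the factor $(2h)^{2^n-1}$, which gives nothing at $h=1/2$, and the Banach space estimate in [2] is linear.

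Fast convergence to singular solutions is known under additional assumptions. These include nondegeneracy of higher derivatives [6, 11], or analyticity in finite dimension, as in deflation [15] and homotopy endgames [14, 16]. Such results are local, and their constants depend on the equation.

We ask whether the Kantorovich hypotheses alone allow fast convergence, however singular $F'(x^*)$ may be. The method we study carries two numbers along with $x_n$, starting from $s_0=1$ and $\rho_0=4/5$. Given $(x_n,s_n,\rho_n)=(x,s,\rho)$, put $t=\rho s$ and compute
$$\begin{aligned}y_0&=x-2s(s-t)F'(x)^{-1}F(x_0),\\ y_{i+1}&=y_i-F'(y_i)^{-1}\big(F(y_i)-t^2F(x_0)\big),\qquad i=0,1.\end{aligned} \tag{1.4}$$
The step is *rejected* as soon as some $y_i$ lies outside $U(x_0,2\eta)$. Otherwise it is *accepted* if
$$\|F'(x_0)^{-1}(F(y_2)-t^2F(x_0))\|\le \eta t^2\rho^4/10, \tag{1.5}$$
and rejected if (1.5) fails. The next triple is $(y_2,t,\rho^2)$ after acceptance and $(x,s,\sqrt\rho)$ after rejection. A step costs at most three evaluations of $(F,F')$, and $L$ need not be known. Extrapolation in a root of the homotopy parameter is familiar from [16]. The rule for updating $\rho$ is borrowed from Abbott's interval refinement [1].

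A Banach space is *superreflexive* if every space finitely representable in it is reflexive. Equivalently, it admits an equivalent uniformly convex norm [8, 12]. Examples are the finite-dimensional spaces, Hilbert spaces, and $L^p$ and $W^{k,p}$ for $1<p<\infty$, each with any equivalent norm. We prove that in such a space the Kantorovich hypotheses imply
$$\|x_n-x^*\|\le 3\eta\,(4/5)^{2^{n/K}}, \tag{1.6}$$
where $K$ depends only on the normed space $X$. Thus accuracy $\varepsilon\eta$ costs $O(\log\log(1/\varepsilon))$ evaluations, whereas Newton's method may need about $\log_2(1/\varepsilon)$. We also prove that superreflexivity is necessary if such a gain is required on every closed subspace and in every equivalent norm.

The critical case of (1.3) is sensitive to the exact norm, so one cannot simply pass to a uniformly convex one. We show instead that the curve $F(z)=s^2F(x_0)$ is almost straight outside a bounded number of ranges of scales. This resembles the fluctuation bounds for ergodic averages in [3], but our bound does not depend on the size of the fluctuations.

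Section 2 proves (1.6), Section 3 proves the converse, and Section 4 contains examples.

## 2. SEMI-LOCAL CONVERGENCE ANALYSIS

Write $\bar U=\bar U(0,1)$. The substitution $G(x)=(2\eta)^{-1}F'(x_0)^{-1}F(x_0+2\eta x)$ commutes with the method. It leads to the class $\mathcal K(X)$ of continuously differentiable maps $G:\bar U\to X$ with
$$G'(0)=I,\qquad \|G(0)\|=\tfrac12,\qquad \|G'(x)-G'(y)\|\le\|x-y\|. \tag{2.7}$$
Integration along segments and the Neumann series give
$$\|G(y)-G(x)-G'(x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad \|G'(x)^{-1}\|\le\frac1{1-\|x\|}\quad(\|x\|<1), \tag{2.8}$$
$$\|G(x)-G(y)\|\ge\Big(1-\frac{\|x\|+\|y\|}2\Big)\|x-y\|. \tag{2.9}$$
We begin with five auxiliary results. A *contraction* will mean a linear operator of norm at most $1$.

**Lemma 2.1.** *Let $G\in\mathcal K(X)$.*

(a) *For $0\le s\le1$ the equation $G(z)=s^2G(0)$ has a unique solution $z(s)\in\bar U$, and*
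$$\|z(s)\|\le1-s,\qquad \|z(s)-z(t)\|\le|s-t|. \tag{2.10}$$
*Put $x^*=z(0)$ and $A=G'(x^*)$.*

(b) *Say that $y$ has depth $s\in(0,1]$ if $\|y\|\le1-s$ and $\|G(y)\|\le s^2/2$. Then the Newton iterate of $y$ has depth $s/2$, and $c=(x^*-y)/s$ satisfies*
$$\|c\|\le1,\qquad \|x^*-sc\|\le1-s,\qquad \|Ac\|\le s. \tag{2.11}$$

*Proof.* (a) Let $s>0$. The map $x\mapsto x-G(x)+s^2G(0)$ sends $\bar U(0,1-s)$ into itself, since $\frac12(1-s)^2+\frac12(1-s^2)=1-s$. It is $(1-s)$-Lipschitz there, so it has a fixed point $z(s)$. This solution is unique in $\bar U$ by (2.9).

For $s,t>0$, (2.9) gives $\frac12|s^2-t^2|\ge\frac12(s+t)\|z(s)-z(t)\|$. Hence $z(s)$ converges to a zero of $G$ as $s\to0$. Any zero $y\in\bar U$ satisfies $\|y-z(s)\|\le s$ by (2.9), so the zero is unique.

(b) By (2.8), the Newton step has length at most $s/2$ and the new residual is at most $s^2/8$. By (2.9), $\|x^*-y\|\le s$. Finally, $\|A(x^*-y)\|\le\|G(y)\|+s^2/2\le s^2$. □

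In particular, (2.11) holds for the chords
$$c(s)=\frac{x^*-z(s)}s .$$
We call $s\in(0,1]$ a *$\theta$-bend* if $\|c(t)-c(s)\|\ge\theta$ for some $t\in[\theta s,s]$. A $\theta$-bend is also a $\theta'$-bend for $0<\theta'<\theta$. Our aim is to count bends.

The next lemma replaces the second derivative, which need not exist.

**Lemma 2.2.** *Let $X$ be reflexive, $G\in\mathcal K(X)$, $x,y\in\bar U$ and $v=y-x$. There are symmetric bilinear maps $B',B'':X\times X\to X$ of norm at most $1$ such that*
$$G(y)-G(x)-G'(x)v=-\tfrac12B'[v,v],\qquad G'(y)-G'(x)=-\tfrac12(B'+B'')[v,\cdot\,]. \tag{2.12}$$

*Proof.* If $G$ is $C^2$, take
$$B'=-\int_0^12(1-t)G''(x+tv)\,dt,\qquad B''=-\int_0^12t\,G''(x+tv)\,dt .$$
In general, let $V$ be a finite-dimensional subspace containing $x,y$. Let $\varphi$ be a smooth probability density with compact support in the open unit ball of $V$. For $0<\varepsilon<1$ the map
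$$u\mapsto\int_VG((1-\varepsilon)u+\varepsilon w)\varphi(w)\,dw$$
is smooth near $V\cap\bar U$, and its second derivative has norm at most $1$. As $\varepsilon\to0$, it converges to $G|_V$ together with its first derivative.

Form $B',B''$ for this map and extend them by zero outside $V\times V$. Their values at $(u,w)$ lie in the weakly compact ball of radius $\|u\|\|w\|$. By Tychonoff's theorem, this net of pairs has a pointwise weak cluster point as $V$ increases and $\varepsilon\to0$. Bilinearity, symmetry, the norm bounds and (2.12) pass to the limit. □

For $w,c\in\bar U$ and $0<\pi\le1$, say that $w$ has *weight $\pi$ in $c$* if $\|c-\pi w\|\le1-\pi$. This means that $c=\pi w+(1-\pi)w'$ for some $w'\in\bar U$. A weight can always be decreased. If $w$ has weight $\pi$ in $c$ and $c$ has weight $\pi'$ in $c'$, then $w$ has weight $\pi\pi'$ in $c'$. We use the same terminology for contractions.

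The next lemma is a quantitative relative of Kakutani's theorem that the identity is an extreme point of the set of contractions (see [4]).

**Lemma 2.3.** *Let the contraction $C$ have weight $\pi$ in the contraction $S$, and let $0<\varepsilon\le1$. Then $J=\varepsilon((1+\varepsilon)I-S)^{-1}$ is a contraction, and*
$$\|JCy-y\|\le\sqrt{\varepsilon/\pi}+4\|y-Sy\|/\varepsilon\qquad(y\in\bar U). \tag{2.13}$$

*Proof.* Write $S=\pi C+(1-\pi)C'$ with $\|C'\|\le1$. Independently for $i=1,\dots,k$, let $(M_i,\xi_i)$ equal $(C,1/\pi-1)$ with probability $\pi$ and $(C',-1)$ otherwise. Then $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le1/\pi$ and $\mathbb E\xi_iM_i=C-S$. Therefore
$$\Big\|\sum_{i=1}^kS^{i-1}(C-S)S^{k-i}\Big\|=\Big\|\mathbb E\Big[\Big(\sum_i\xi_i\Big)M_1\cdots M_k\Big]\Big\|\le\sqrt{k/\pi}.$$
Give $k\ge0$ the probability $\varepsilon(1+\varepsilon)^{-k-1}$. The mean of $k$ is $1/\varepsilon$. The mean of $S^k$ is $J$, so $\|J\|\le1$. The mean of the operator sum on the left is $\varepsilon^{-1}J(C-S)J$. Hence $\|J(C-S)J\|\le\sqrt{\varepsilon/\pi}$.

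Also $y-Jy=\varepsilon^{-1}J(y-Sy)$. Now (2.13) follows from
$$JCy-y=JC(y-Jy)+J(C-S)Jy+J^2(Sy-y)+(J^2y-y).\qquad\square$$

Assume from here to the end of Theorem 2.1 that $X$ is superreflexive. Lemma 2.2 for the points $0$ and $x^*$ gives a symmetric bilinear map $B$ with $\|B\|\le1$ and $B[x^*,\cdot\,]=I-A$. Put $J_\varepsilon=\varepsilon(\varepsilon I+A)^{-1}$. If $w$ has weight $\pi$ in $x^*$, then $B[w,\cdot\,]$ has weight $\pi$ in $I-A$, and so
$$\|J_\varepsilon B[w,y]-y\|\le\sqrt{\varepsilon/\pi}+4\|Ay\|/\varepsilon\qquad(y\in\bar U,\ 0<\varepsilon\le1). \tag{2.14}$$
Thus $w$ acts almost as a multiplicative identity on vectors that $A$ almost annihilates.

Pisier's renorming theorem [19] gives $q\in[2,\infty)$ and an equivalent norm whose $q$-th power $\Theta$ satisfies
$$\Theta(x)+\|y\|^q\le\tfrac12\big(\Theta(x+y)+\Theta(x-y)\big)\qquad(x,y\in X). \tag{2.15}$$
Put $\Lambda=\sup_{\bar U}\Theta$. The symbol $\|\cdot\|$ continues to denote the given norm. Part (a) below is due to James [12].

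**Lemma 2.4.** (a) *For each $\delta>0$ there is $N$ with the following property. For all $m_1,\dots,m_N\in\bar U$, there is $1\le l<N$ such that*
$$\operatorname{dist}\big(\operatorname{conv}\{m_1,\dots,m_l\},\operatorname{conv}\{m_{l+1},\dots,m_N\}\big)<\delta .$$

(b) *Let $\Gamma$ be a symmetric bilinear map with $\|\Gamma\|\le1$. Let $m_j\pm d_j\in\bar U$ and $\|d_j\|\ge2\beta>0$ for finitely many $j$, and let $\bar m$ be a convex combination of the $m_j$. Suppose that $\|\Gamma[\bar m,y]-y\|\le\delta$ for $y=\bar m$ and for every $y=d_j$. Then $\delta>\beta^{q+1}/(\Lambda+1)$.*

*Proof.* (a) Let $N=2^k$ and suppose that there is no such $l$. By (2.15) and induction on $i$, the convex hull of each dyadic block of length $2^i$ contains a point with $\Theta\le\Lambda-i(\delta/2)^q$: take the midpoint of the points found in its two halves. This is impossible for large $k$.

(b) Suppose not, and put $M=\lfloor\Lambda\beta^{-q}\rfloor+1$. Since $\beta\le1$, we have $M\delta\le\beta$. The contraction $S=\Gamma[\bar m,\cdot\,]$ satisfies $\|S^iy-y\|\le i\delta$ for $y=\bar m$ and $y=d_j$.

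Take independent uniform signs $\sigma_i$ and independent indices $j_i$ with $\mathbb Em_{j_i}=\bar m$. Define vectors in $\bar U$ by
$$Y_0=\bar m,\qquad Y_i=\Gamma[m_{j_i}+\sigma_id_{j_i},Y_{i-1}],\qquad Z_i=S^{M-i}Y_i\qquad(i\le M).$$
Average first over $\sigma_i$, using (2.15), and then over $j_i$, using convexity of $\Theta$. This gives
$$\mathbb E\Theta(Z_i)\ge\mathbb E\Theta(Z_{i-1})+\mathbb E\|S^{M-i}\Gamma[d_{j_i},Y_{i-1}]\|^q .$$
Given $j_i=j$, the last vector has mean $S^{M-i}\Gamma[d_j,S^{i-1}\bar m]$. By the symmetry of $\Gamma$, this mean is within $(i-1)\delta$ of $S^{M-i+1}d_j$. It is therefore within $M\delta$ of $d_j$, and its norm is at least $\beta$. Jensen's inequality and summation give $\Lambda\ge M\beta^q$, a contradiction. □

The main step turns an arbitrarily small bend into two approximate identities at a fixed distance from each other. It uses the quadratic maps that govern the error of Newton's method as an amplifier.

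**Lemma 2.5.** *Let $p\ge2$ and $k\ge13$ be integers, $\theta=2^{-k}$ and $0<\tau\le1/10$. If $s\le\theta^{16}$ is a $\theta$-bend, then there are $w^+,w^-\in\bar U$ with*
$$\|w^+-w^-\|\ge\tau/2,\qquad \|Aw^\pm\|\le s\theta^{-17}, \tag{2.16}$$
*such that*
$$\|J_\varepsilon B[w^\pm,y]-y\|\le(5\tau)^p+2\theta \tag{2.17}$$
*whenever $0<\varepsilon\le s\theta^{30p}$, $y\in\bar U$ and $\|Ay\|\le\varepsilon\theta^{7p}$.*

*Proof. Step 1: the error recursion.* Put $r=s\theta^{-16}\le1$, and let $\zeta_i$ be the Newton iterates starting at $\zeta_0=z(r)$. By Lemma 2.1, $\zeta_i$ has depth $r_i=2^{-i}r$. Put
$$c_i=(x^*-\zeta_i)/r_i,\qquad R_i=r_iG'(\zeta_i)^{-1}.$$
Then $\|R_i\|\le1$. Also $\|AR_i\|\le2r_i$, because $\|A-G'(\zeta_i)\|\le r_i$.

Take $B_i',B_i''$ from Lemma 2.2 with $x=\zeta_i$ and $y=x^*$. Set
$$\Psi_i=R_iB_i',\qquad D_i=\Psi_i[c_i,\cdot\,],\qquad S_i=\tfrac12\big(D_i+R_iB_i''[c_i,\cdot\,]\big).$$
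All three have norm at most $1$, and (2.12) becomes
$$c_{i+1}=\Psi_i[c_i,c_i],\qquad S_i=I-G'(\zeta_i)^{-1}A .$$

*Step 2: a direction that survives.* The product $D=D_{5k-1}\cdots D_0$ has weight $2^{-5k}=\theta^5$ in $S=S_{5k-1}\cdots S_0$. Choose $t\in[\theta s,s]$ such that $u=\frac12(c(s)-c(t))$ has norm at least $\theta/2$. Since $\|Au\|\le s$,
$$\|u-Su\|\le\sum_{i<5k}\|u-S_iu\|\le\sum_{i<5k}s/r_i\le\theta^{11}.$$
Lemma 2.3 with $\varepsilon=\theta^9$ gives $\|Du\|\ge\theta/2-5\theta^2\ge\theta/4$.

Hence, for one of the two choices $c'\in\{c(s),c(t)\}$, the vector $v=c'-c_0$ satisfies $\|Dv\|\ge\theta/4$. By (2.10), $c'$ has weight $\theta^{17}$ in $c_0=c(r)$.

*Step 3: amplification.* Put $\gamma=2^{3/4}$ and $a_i=2^i\|D_{i-1}\cdots D_0v\|$. Choose $m\in\{0,\dots,5k\}$ maximizing $\gamma^{-m}a_m$. Since
$$\gamma^{-5k}a_{5k}\ge\tfrac14\theta^{-1/4}>2\ge a_0,$$
we have $m\ge1$ and $a_m>1$. Define vector-valued polynomials by
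$$P_0(\lambda)=c_0+\lambda v/a_m,\qquad P_{i+1}(\lambda)=\Psi_i[P_i(\lambda),P_i(\lambda)].$$
They take values in $\bar U$ for $0\le\lambda\le1$.

Write $P_i(\lambda)=c_i+\sum_{n\ge1}v_{i,n}\lambda^n$, and put $g_i=\gamma^{i-m}$ for $i\le m$. Then $\|v_{i,1}\|=a_i/a_m\le g_i$ and $\|v_{m,1}\|=1$. The numbers $e_i=\sum_{n\ge2}5^{-n}\|v_{i,n}\|$ satisfy
$$e_0=0,\qquad e_{i+1}\le2e_i+(g_i/5+e_i)^2 .$$
Since $\frac25+\frac4{25}\le\gamma^2/5$, induction gives $e_i\le g_i^2/5$ for $i\le m$. Consequently
$$\sum_{n\ge j}\tau^n\|v_{m,n}\|\le\tfrac15(5\tau)^j\qquad(j\ge2). \tag{2.18}$$

Take $w^+=P_m(\tau)$ and $w^-=c_m$. Their distance is at least $\tau-5\tau^2\ge\tau/2$. Both belong to $R_{m-1}\bar U$, so $\|Aw^\pm\|\le2r$. This proves (2.16).

*Step 4: weights.* We have $P_m(\lambda)=\Phi[P_0(\lambda),\dots,P_0(\lambda)]$ for a $2^m$-linear map $\Phi$ of norm at most $1$. For a set $I$ of argument positions, let $w_I$ be the value of $\Phi$ with $c'$ in the positions of $I$ and $c_0$ elsewhere.

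Write $c_0=\theta^{17}c'+(1-\theta^{17})c''$ with $c''\in\bar U$, and expand in the positions of $I$. This shows that $w_I$ has weight $\theta^{17|I|}$ in $c_m$. Moreover, $c_m$ has weight $r_m\ge s$ in $x^*$. Thus $w_I$ has weight $s\theta^{17p}$ in $x^*$ whenever $|I|<p$.

For $1\le n<p$, expand $v=c'-c_0$ in the multilinear expression for $v_{m,n}$. This writes $v_{m,n}$ as a linear combination of the $w_I$ with $|I|\le n$. The coefficients have sum $0$, and the sum of their absolute values is at most $(2^{m+1})^n\le\theta^{-6n}$.

By (2.18), each of $w^\pm$ is therefore within $(5\tau)^p$ of a vector $\sum_{|I|<p}\alpha_Iw_I$ with $\sum\alpha_I=1$ and $\sum|\alpha_I|\le\theta^{-6p}$. Apply (2.14) to each $w_I$. The left side of (2.17) is then at most
$$(5\tau)^p+\theta^{-6p}\big(\theta^{13p/2}+4\theta^{7p}\big)\le(5\tau)^p+2\theta .\qquad\square$$

**Theorem 2.1.** *Let $X$ be superreflexive. There is an integer $N_X$, depending only on $q$ and $\Lambda$, with the following property. For every $G\in\mathcal K(X)$ and every $\theta\in(0,1/2]$, a sequence of $\theta$-bends with $s_{j+1}\le\theta s_j$ has at most $N_X$ terms.*

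*Proof.* Fix an integer $p>q+1$. Choose $\tau\in(0,1/10]$ so small that $\delta=(5\tau)^p$ and $\beta=\tau/8$ satisfy
$$3\delta\le\beta^{q+1}/(\Lambda+1).$$
Take $N$ from Lemma 2.4(a), and an integer $k_0\ge13$ with $2^{1-k_0}\le\delta$. Put $N_X=50pk_0N$.

Suppose that a sequence has more than $N_X$ terms. Choose an integer $k\ge k_0$ with $\theta^{k_0}\le2^{-k}\le\theta$. Keep the terms with indices $1+50pk_0j$, $1\le j\le N$, and replace $\theta$ by $2^{-k}$. After renumbering, we have $N$ $\theta$-bends with
$$s_1\le\theta^{16},\qquad s_{j+1}\le\theta^{50p}s_j,\qquad 2\theta\le\delta .$$
Write the vectors supplied by Lemma 2.5 for $s_j$ as $m_j\pm d_j$. Then $\|d_j\|\ge2\beta$.

By Lemma 2.4(a), there are $l$ and points $m'\in\operatorname{conv}\{m_j:j\le l\}$ and $\bar m\in\operatorname{conv}\{m_j:j>l\}$ with $\|\bar m-m'\|<\delta$. Put $\varepsilon=s_l\theta^{30p}$ and $\Gamma=J_\varepsilon B$.

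Let $y$ be $\bar m$ or one of the $d_j$ with $j>l$. By (2.16),
$$\|Ay\|\le s_l\theta^{50p-17}\le\varepsilon\theta^{7p}.$$
Hence (2.17) applies to each of the first $l$ bends and gives $\|\Gamma[m',y]-y\|\le2\delta$. It follows that $\|\Gamma[\bar m,y]-y\|\le3\delta$, contrary to Lemma 2.4(b). □

We can now prove the semi-local convergence theorem.

**Theorem 2.2.** *Suppose that $F$ satisfies the Kantorovich hypotheses. Then method (1.4)–(1.5) is well defined, its iterates remain in $U(x_0,2\eta)$, and*
$$\|x_n-x^*\|\le\tfrac{11}5\eta s_n,\qquad s_n\le(4/5)^{n/2}. \tag{2.19}$$
*If $X$ is superreflexive, then (1.6) holds for all $n\ge0$ with $K=136N_X+1$.*

*Proof.* We work with $G\in\mathcal K(X)$, so that $\eta=1/2$. Every triple $(x,s,\rho)$ produced by the method satisfies
$$\|x-z(s)\|\le s\rho^2/10. \tag{2.20}$$
Indeed, this holds initially and survives a rejection. After an acceptance, (1.5) and (2.9) give $\|y_2-z(t)\|\le t\rho^4/10$, as required. In particular $\|x\|\le1-9s/10$. All inverses used by the method exist by (2.8), and the first estimate in (2.19) follows from (2.10).

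*A sufficient condition for acceptance.* Put $u=-2sG'(z(s))^{-1}G(0)$, so that $\|u\|\le1$. For $0<t'\le s$ define
$$\Delta(t')=z(s)+(s-t')u-z(t')=(s-t')(u-c(s))+t'(c(t')-c(s)). \tag{2.21}$$
By (2.8) and (2.10), $z(t')-z(s)$ differs from $\frac{s^2-t'^2}{2s}u$ by at most $\frac{(s-t')^2}{2s}$. Hence
$$\|\Delta(t')\|\le(s-t')^2/s. \tag{2.22}$$

We claim that the step is accepted if $\|\Delta(t)\|\le s\rho^2/10$. By (2.20), $\|G'(x)^{-1}-G'(z(s))^{-1}\|\le\rho^2/(9s)$. Thus
$$\|y_0-z(t)\|\le\big(\tfrac1{10}+\tfrac19+\tfrac1{10}\big)s\rho^2\le t\rho/3 .$$
By (2.8), a Newton step for $G(y)=t^2G(0)$ turns an error $e\le t/2$ into an error of at most $e^2/t$. So all $y_i$ lie in the open unit ball, and $\|y_2-y_1\|\le2t\rho^2/9$. The final residual is at most $2t^2\rho^4/81<t^2\rho^4/20$, which proves the claim.

By (2.22), a step with $\rho=4/5$ is always accepted. Therefore $\rho_n=(4/5)^{2^{l_n}}$, where the *level* $l_n\ge0$ rises by one at an acceptance and falls by one at a rejection. At least half of the first $n$ steps are accepted. This completes the proof of (2.19).

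*Rejections occur only at bends.* Put $\theta=\rho^{34}$ and $b=\rho^2/20$. Since $(4/5)^{30}<1/800$, we have $\theta\le b^2/2$. Suppose that $s$ is not a $\theta$-bend. Taking $t'=(1-b)s$ in (2.21) and (2.22) gives $\|u-c(s)\|\le3b/2$. Taking $t'=t$ in (2.21) then gives $\|\Delta(t)\|\le2bs=s\rho^2/10$. So the step is accepted.

*Counting.* Let $X$ be superreflexive. Between two rejections with the same $\rho$ there is an acceptance with ratio $\sqrt\rho$. Taking every $68$th of these rejections therefore gives a sequence as in Theorem 2.1, with $\theta=\rho^{34}$. Hence each level has at most $68N_X$ rejections.

Let $\ell=\max_{i\le n}l_i$. Among the first $n$ steps, at most $68N_X\ell$ are rejected, and the acceptances exceed the rejections by $l_n\le\ell$. Thus $n\le K\ell$. Each level below $\ell$ has had an acceptance, so $s_n\le(4/5)^{2^\ell-1}$. Together with (2.19), this gives (1.6). □

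**Remark 2.1.** The method does not use $K$ or the auxiliary norm in (2.15). The value of $K$ given by the proof is very large, and we do not claim that the uniform order $2^{1/K}$ is optimal.

## 3. NECESSITY OF SUPERREFLEXIVITY

Consider deterministic algorithms that evaluate $(G,G')$ at $n$ adaptively chosen points of $\bar U$ and then output a point. Any computation with the answers is allowed. Let $E_n(X)$ be the infimum, over these algorithms, of the worst error on $\mathcal K(X)$. Newton's method gives $E_n(X)\le2^{-n}$ by Lemma 2.1.

We use the following theorem of Brunel and Sucheston [5] (see also [18, Section 2]). If $X$ is not superreflexive, then some space $E$ with a subadditive, spreading-invariant basis $(e_i)$ is finitely representable in $X$. These two properties of the basis mean that
$$\Big\|\sum a_ie_{\pi(i)}\Big\|_E\le\Big\|\sum a_ie_i\Big\|_E\qquad\text{for every nondecreasing }\pi, \tag{3.23}$$
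with equality when $\pi$ is strictly increasing.

For $f:\{1,\dots,d\}\to\mathbb R$ put
$$|f|_E=\Big\|\sum_{i=1}^df(i)(e_i-e_{i+1})\Big\|_E\Big/\|e_1-e_2\|_E .$$
Set $f(0)=0$ and $\nabla f(i)=f(i)-f(i-1)$, and interpolate $f$ linearly on $[0,d]$. The indicator $\chi_j$ of $\{j,\dots,d\}$ has norm $1$.

**Lemma 3.1.** *For nondecreasing $\tau:\{1,\dots,d\}\to[0,d]$ we have $|f\circ\tau|_E\le|f|_E$. Moreover, $\max|f|\le|f|_E$ and, with pointwise products,*
$$|fg-\nabla f\,\nabla g|_E\le24\,|f|_E\,|g|_E .$$

*Proof.* For integer-valued $\tau$, use (3.23) with $\pi(i)=\min\{k:\tau(k)\ge i\}$, where the minimum of the empty set is $d+1$. In general, $f\circ\tau=\int_0^1f\circ\lfloor\tau+u\rfloor\,du$. Constant maps $\tau$ give $\max|f|\le|f|_E$.

Now let $|f|_E,|g|_E\le1$. For $a\ge0$, the choice $\tau(k)=\max\{t\in[0,k]:f(t)\le a\}$ gives $f\circ\tau=\min(f,a)$. Hence $|(f-a)_+|_E\le2$. From
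$$f^2=2\int_0^1\big((f-a)_++(-f-a)_+\big)\,da$$
we get $|f^2|_E\le8$, and polarization gives $|fg|_E\le16$.

If $0\le\kappa\le1$, then $g-\kappa\nabla g=g\circ\tau$ with $\tau(i)=i-\kappa(i)$, so $|\kappa\nabla g|_E\le2$. Since $\nabla f$ is twice a difference of two such functions $\kappa$, we have $|\nabla f\,\nabla g|_E\le8$. □

This product sends $(\chi_i,\chi_j)$ to $\chi_j$ if $i<j$, and to $\chi_{j+1}$ if $i=j$. It is the rule for Strahler numbers of trees, whose connection with Newton's method is due to Esparza, Kiefer and Luttenberger [9]. We combine it with a resisting oracle in the manner of [17].

**Lemma 3.2.** *Let $n\ge1$ and $d=2n+1$. Let $V$ consist of the pairs $(f,y)$ with $f\in\mathbb R^d$ and $y=(y_1,\dots,y_d)$, $y_i\in\mathbb R^{n+1}$. Put $\|(f,y)\|_0=\max(|f|_E,\|y\|_2)$. There is a norm $\nu$ on $V$ with*
$$\|\cdot\|_0\le\nu\le5000\|\cdot\|_0,\qquad E_n(V,\nu)\ge\tfrac12\,4^{-n}.$$

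*Proof.* For a list $b=(b_1,\dots,b_{n+1})$ of unit vectors in $\mathbb R^{n+1}$, define the symmetric bilinear map
$$Q_b[(f,y),(g,w)]=\Big(fg-\nabla f\,\nabla g,\ \big(f(i-1)w_i+g(i-1)y_i+r_{i-1}\big)_{i=1}^d\Big).$$
Here $r_0=0$ and, for $1\le k\le n$,
$$r_{2k-1}=\tfrac12\big(\nabla f(2k-1)\,w_{2k-1}+\nabla g(2k-1)\,y_{2k-1}\big),\qquad r_{2k}=\langle y_{2k},b_k\rangle\langle w_{2k},b_k\rangle\,b_{k+1}.$$
On unit vectors the second component has norm at most $4$. By Lemma 3.1, $Q_b$ has norm at most $24$ for $\|\cdot\|_0$.

*The norm.* An *atom of level $j$* is a pair $(\chi_j,y)$ such that $y_j=v$ has norm at most $1$ and the other $y_i$ vanish. Multiplication by this atom under $Q_b$ sends $(g,w)$ to $(g',w')$, as follows:

- for $i<j$, $g'(i)=0$ and $w_i'=0$;
- $g'(j)=g(j-1)$ and $w_j'=g(j-1)v$;
- coordinates above $j$ are unchanged, except that $w'_{j+1}=w_{j+1}+r_j$ if $j<d$.

Here $r_j=\frac12(w_j+\nabla g(j)v)$ for odd $j$, and $\|r_j\|\le\|w_j\|$ for even $j$. It follows that the product of two atoms is an atom or zero. Also $|g'|_E\le|g|_E$ by Lemma 3.1.

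Let $\mathcal S$ consist of all finite compositions of these multiplication operators, including the identity. Both the atom and $b$ may vary from factor to factor. We claim that $\|Sx\|_0\le14$ for $S\in\mathcal S$ and $\|x\|_0\le1$.

A factor of level $j$ produces a vector supported in $\{i\ge j\}$. It maps such vectors to vectors supported in $\{i>j\}$, and it fixes the latter. We may therefore assume that the levels are applied in nondecreasing order, each at most twice.

Let $\alpha_j$ be the norm of $w_j$ just before level $j$ is applied. It is at most $1$ unless level $j-1$ was used. The first factor of level $j$ adds to $w_{j+1}$ a vector of norm at most $\alpha_j/2+1$ if $j$ is odd, and at most $\alpha_j$ if $j$ is even. A second factor adds at most $1$. Afterwards $\|w_{j+1}\|\le\alpha_j/2+3$ for odd $j$, and $\|w_{j+1}\|\le\alpha_j+3$ for even $j$. By induction, these norms are at most $9$ at even indices and at most $12$ at odd indices. After the last level $j$, the coordinates below $j$ vanish, $\|w_j\|\le1$, $\|w_{j+1}\|\le12$, and the later coordinates are the original ones. This proves the claim.

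Put $N(x)=\sup_{S\in\mathcal S}\|Sx\|_0$, so that $\|\cdot\|_0\le N\le14\|\cdot\|_0$. Multiplication by an atom does not increase $N$, and $N(Q_b[x,x'])\le336N(x)N(x')$. Let the unit ball of $\nu$ be the absolutely convex hull of the atoms and of $\{N\le1/336\}$. This ball is closed under every $Q_b$, so each $Q_b$ has norm at most $1$ for $\nu$. Moreover, $\|\cdot\|_0\le\nu\le14\cdot336\|\cdot\|_0$, and atoms have $\nu$-norm $1$.

*The equations.* Let $a_j$ be the atom of level $j$ with $v=b_{\lceil j/2\rceil}$. Then
$$G_b(x)=x-\tfrac12a_1-\tfrac12Q_b[x,x]$$
belongs to $\mathcal K(V,\nu)$. Substitution shows that its zero is $\sum_{j=1}^d2^{-j}a_j$, that is,
$$f(i)=1-2^{-i},\qquad y_i=2^{-i}b_{\lceil i/2\rceil}.$$

When an algorithm submits its $k$-th point, choose $b_k$ orthogonal to the components $y_{2k}$ of its first $k$ points. The term $r_{2k}$ of $Q_b[x,x]$ then vanishes at those points, together with its derivative. Hence the $k$-th answer depends only on $b_1,\dots,b_k$, and the answers are consistent with all later choices.

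No answer depends on $b_{n+1}$. Reversing its sign moves the zero by at least $2\cdot2^{-d}=4^{-n}$. For one of the two signs the error is at least half of this. □

Lower bounds pass from a subspace $V$ to a space $Z\supset V$ whenever there is a projection $P$ of norm one onto $V$. Indeed, if $G=I-T\in\mathcal K(V)$, then $x\mapsto x-T(Px)$ belongs to $\mathcal K(Z)$ and has the same zero. Its evaluations can be simulated by those of $G$, and the output can be projected. Thus $E_n(Z)\ge E_n(V)$.

**Theorem 3.1.** *For a real Banach space $X$ the following are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *For every closed subspace $Z\subset X$ with any equivalent norm, there is $K$ such that method (1.4)–(1.5) satisfies (1.6) for all equations on $Z$ obeying the Kantorovich hypotheses.*

(iii) *For every such $Z$, we have $E_n(Z)<\frac12\,4^{-n}$ for some $n\ge1$.*

*Proof.* Superreflexivity passes to subspaces and equivalent norms, so (i) implies (ii) by Theorem 2.2. From (ii) we get $E_{3n+1}(Z)\le\frac32(4/5)^{2^{n/K}}$, which gives (iii).

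Suppose that $X$ is not superreflexive. Then neither is any closed subspace of finite codimension. By Mazur's construction, choose successively decreasing closed subspaces $X_j$ of finite codimension and finite-dimensional subspaces $W_j\subset X_j$, such that
$$\|x\|\le2\|x+y\|\qquad(x\in W_1+\dots+W_j,\ y\in X_{j+1}).$$
By the Brunel–Sucheston theorem, $W_{2n-1}$ can be taken $2$-isomorphic to $(\mathbb R^{2n+1},|\cdot|_E)$ for some $E$ satisfying (3.23). The space $E$ may depend on $n$. By Dvoretzky's theorem [7], $W_{2n}$ can be taken $2$-isomorphic to Euclidean space of dimension $(2n+1)(n+1)$.

Let $Z$ be the closed span of all the $W_j$, and put $V_n=W_{2n-1}\oplus W_{2n}$. The natural projections $P_n:Z\to V_n$ have norm at most $4$. Lemma 3.2 gives norms $\nu_n$ on $V_n$ with $E_n(V_n,\nu_n)\ge\frac12\,4^{-n}$ and $C^{-1}\|\cdot\|\le\nu_n\le C\|\cdot\|$, where $C$ is an absolute constant.

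Define an equivalent norm on $Z$ by
$$\|x\|'=\max\Big(C^{-1}\|x\|,\ \sup_n\nu_n(P_nx)\Big).$$
It equals $\nu_n$ on $V_n$, and each $P_n$ has norm one for it. Therefore $E_n(Z,\|\cdot\|')\ge\frac12\,4^{-n}$ for all $n$, and (iii) fails. □

For the space most often used with integral equations, neither a subspace nor a change of norm is needed.

**Proposition 3.1.** *With the maximum norm, $E_n(C[0,1])\ge(\sqrt2-1)^n$ for all $n\ge1$.*

*Proof.* Piecewise linear interpolation gives norm-one projections onto isometric copies of $\ell_\infty^d$. It therefore suffices to treat $\ell_\infty^d$ with $d$ large. Fix a small $\delta>0$. For distinct indices $j_0,\dots,j_n$, put
$$T_{j_0}(x)=-\tfrac12(1+x_{j_0}^2),\qquad T_{j_i}(x)=\tfrac12(1+x_{j_i}^2)-\tfrac14(x_{j_i}-x_{j_{i-1}}-\delta)_+^2\quad(i\ge1),$$
and $T_j(x)=\frac12(1+x_j^2)$ for all other $j$.

If $(x_{j_i},x_{j_{i-1}})$ changes by $(a,b)$, the gradient of $T_{j_i}$ changes by a convex combination of $(a,0)$ and $\frac12(a+b,a-b)$. Both have $\ell_1$-norm at most $\max(|a|,|b|)$. Hence $I-T\in\mathcal K(\ell_\infty^d)$. Its zero equals $1$ off the chosen indices and $1-w_i$ at $j_i$, where
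$$w_0=2,\qquad w_i=(\sqrt2-1)(w_{i-1}-\delta).$$

After the $k$-th query, shrink the set of available indices so that this query varies by at most $\delta$ on it, and choose $j_{k-1}$ from it. The terms linking $j_{i-1}$ to $j_i$ for $i\ge k$ then vanish at this query, together with their gradients. So the answer depends only on $j_0,\dots,j_{k-1}$.

If $d$ is large, the pigeonhole principle lets us retain two choices for $j_n$. The corresponding zeros are at distance $w_n$, so the error is at least $w_n/2$. Now let $\delta\to0$. □

## 4. NUMERICAL EXAMPLES

**Example 4.1.** Let $F(x)=x^2$ on $\mathbb R$ and $x_0=1$. Then $\eta=1/2$, $L=1$ and $h=1/2$. Every step is accepted, and $x_n=(4/5)^{2^n-1}$. Ten steps use at most $31$ evaluations and give an error below $10^{-99}$. With $31$ evaluations, Newton's method has error $2^{-31}\approx4.7\cdot10^{-10}$.

**Example 4.2.** Take nodes $\mu_i>0$, weights $\omega_i>0$ with sum $1$, and $0\le\lambda\le1$. The discrete Chandrasekhar equation is given by
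$$F_i(x)=x_i-1-\frac\lambda2\,x_i\sum_{j=1}^d\frac{\omega_j\mu_ix_j}{\mu_i+\mu_j}.$$
Use $x_0=0$ and the norm $\sum\omega_i|x_i|$. Since $\frac{\mu_i}{\mu_i+\mu_j}+\frac{\mu_j}{\mu_i+\mu_j}=1$, we have $\eta=1$ and $L=h=\lambda/2$.

For $\lambda=1$ and $m=\sum\omega_ix_i$, we find $\sum\omega_iF_i(x)=-(1-m/2)^2$. Hence $F'(x^*)$ is singular, and the error of Newton's method is exactly $2^{1-n}$. The norm is not strictly convex when $d\ge2$. Nevertheless, Theorem 2.2 gives (1.6) for all nodes, weights and $\lambda\in[0,1]$, with $K$ depending only on $d$.

**Example 4.3.** In $\ell_\infty^d$ let $G_i(x)=x_i-\frac12(1-a_i^2+x_i^2)$, where $1\gg a_1\gg\dots\gg a_d=0$. Then $G\in\mathcal K(\ell_\infty^d)$ and
$$c_i(s)=\frac{\sqrt{a_i^2+(1-a_i^2)s^2}-a_i}{s}.$$
For $i<d$, this coordinate changes from nearly $1$ to nearly $0$ as $s$ decreases past $a_i$. Thus bends can occur at $d-1$ arbitrarily separated depths. Theorem 2.1 bounds their number, but their positions cannot be bounded.
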